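# The Waterbed Law for Quasiperiodic Disturbances: Complex Interpolation of Convex Specifications by Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compensating for a quasiperiodic disturbance of period $L$ imposes one specification on bands around the harmonics and another on the gaps between them. This paper characterizes the best linear time-invariant performance for any two specifications that are convex and coercive in the Youla parameter and satisfy a Lipschitz condition. The plant may be multivariable, unstable, nonminimum phase, or delayed. If the bands fill a fraction $\theta$ of the frequency axis, the optimum is within $\pi\Lambda/L$ of that of a problem without harmonics, where $\Lambda$ is a Lipschitz constant in frequency. The specification of that problem is the complex interpolation, with exponent $\theta$, of the two given ones. The constant $\pi$ is sharp, and the upper bound is realized to any accuracy by period delays and zero-phase filters. The same law holds in the limit for arbitrary band patterns in a bounded frequency range, provided they approach a Lipschitz local density in $(0,1)$. For $H^\infty$ specifications, the interpolation is an explicit geometric mean of two indefinite Hermitian matrices.

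## 1. Introduction

Feedback that attenuates disturbances at some frequencies usually pays for it at others. Two constraints govern the payment. The sensitivity and complementary sensitivity functions obey $S+T=1$, and $\ln|S|$ obeys the integral relations of Bode (1945) and Freudenberg and Looze (1985).

For periodic disturbances, repetitive control (Hara et al., 1988) uses a time delay to place attenuation near the harmonics. Suppose that $|S|\le\varepsilon$ is required on bands occupying a fraction $\theta$ of each harmonic spacing, and $|S|\le M$ elsewhere. For a scalar, strictly causal loop built from the period delay alone, the Bode integral gives
$$\varepsilon^{\theta}M^{1-\theta}\ge1. \tag{1}$$
Steinbuch et al. (2007) and Pipeleers et al. (2008) computed the corresponding finite-order tradeoffs by convex optimization, and Pipeleers et al. (2009) did so without imposing the delay structure. Lee and Smith (1998) studied robustness tradeoffs, and Weiss and Häfele (1999) developed a multivariable $H^\infty$ design. Han et al. (2026) recently treated several periods. These works provide bounds, design methods, or numerical optima for a given period. The formula (1) does not account for robustness or multivariable specifications.

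Muramatsu (2025) proposed a quasiperiodic disturbance observer (QDOB) that attenuates wide bands without amplifying the gaps. Muramatsu (2026) proved that its sensitivity integral is negative and decreases as the bands widen. This raises a general question: how much can time delays, or any other linear compensator, gain on a given plant under given specifications?

This paper answers the question with three theorems for convex, coercive, Lipschitz specifications. Theorem 1 reduces the design over all stabilizing linear time-invariant controllers to a design without harmonics, with a sharp error bound. Theorem 2 shows that, for increasingly fine band patterns in a bounded range, only the local fraction $\theta$ matters. Theorem 3 gives the reduced $H^\infty$ specification in closed form. In the mixed-sensitivity case, it combines the two classical constraints in one formula.

The reduced specification comes from the complex interpolation of Calderón (1964) and Coifman et al. (1982), in the form for convex sets studied by Alexander and Wermer (1985) and Słodkowski (1986). That construction is classical. The contribution here is to prove that it is the performance limit for quasiperiodic disturbances and to evaluate it for control specifications.

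## 2. Preliminaries

Let $\mathbb X:=\mathbb C^{p\times q}$, and let $H^\infty$ denote the bounded analytic $\mathbb X$-valued functions on the right-half plane. The same spaces on the unit disk $\mathbb D$ and the strip $\mathbb S:=\{0<\operatorname{Re}z<1\}$ are $H^\infty(\mathbb D)$ and $H^\infty(\mathbb S)$. Standard facts about these spaces are in Garnett (1981).

The design variable is the Youla parameter, or Q-filter,
$$Q\in\mathcal Q:=e^{-\tau s}H^\infty,\qquad \tau\ge0 .$$
A plant delay can be represented by $\tau$, or included in the specifications with $\tau=0$. As in Helton and Merino (1998), specifications are frequency-wise costs. The cost $g_1$ applies on the bands and $g_0$ on the gaps. The following is assumed throughout.

**Assumption 1.** For $i=0,1$, the function $g_i:\mathbb R\times\mathbb X\to[0,\infty)$ is convex in its second argument. It is bounded and Lipschitz on $\mathbb R\times\mathcal K$ for each bounded $\mathcal K$. There are $c_1,c_2>0$ with $g_i(\omega,x)\ge c_1\|x\|-c_2$.

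For a measurable band set $E\subset\mathbb R$ with indicator $\chi_E$, define
$$J_E(Q):=\operatorname*{ess\,sup}_{\omega}g_{\chi_E(\omega)}(\omega,Q(j\omega)),\qquad \gamma(E):=\inf_{Q\in\mathcal Q}J_E(Q).$$
A quasiperiodic disturbance with period $L$ and separation frequency $\rho\in(0,\pi/L)$ has the band set
$$E_L:=\bigcup_{n\in\mathbb Z}[n\omega_0-\rho,\,n\omega_0+\rho],\qquad \omega_0:=\frac{2\pi}{L},\qquad \theta:=\frac{\rho L}{\pi}.$$

**Definition 1.** For $f\in H^\infty(\mathbb S)$, let
$$C_\omega(f):=\max_{i=0,1}\ \operatorname*{ess\,sup}_{y\in\mathbb R}g_i(\omega,f(i+jy)).$$
The *interpolated cost* and its optimum are
$$g_\theta(\omega,x):=\inf\{C_\omega(f)\mid f(\theta)=x\},\qquad \gamma^\star:=\inf_{Q\in\mathcal Q}\operatorname*{ess\,sup}_\omega g_\theta(\omega,Q(j\omega)). \tag{2}$$

For fixed $\theta$, neither quantity depends on $L$. The function
$$\varphi_\theta(\zeta):=\theta+\frac1{j\pi}\log\frac{1-e^{-j\pi\theta}\zeta}{1-e^{j\pi\theta}\zeta} \tag{3}$$
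maps $\mathbb D$ conformally onto $\mathbb S$. It sends $0$ to $\theta$ and the arc $I_\theta:=\{e^{j\vartheta}\mid|\vartheta|<\pi\theta\}$ to the line $\operatorname{Re}z=1$. Hence (2) has an equivalent *disk form*, in which $f\in H^\infty(\mathbb D)$, $f(0)=x$, and $C_\omega$ uses $g_1$ on $I_\theta$ and $g_0$ on the rest of the circle. Apart from band edges, $\omega\in E_L$ exactly when $e^{-jL\omega}\in I_\theta$.

Fix any $\bar\gamma>\gamma^\star$ and let $\Lambda\ge0$ satisfy
$$g_i(\omega,x)\le g_i(\nu,x)+\Lambda|\omega-\nu|\quad\text{whenever }g_i(\nu,x)\le\bar\gamma,\quad i=0,1. \tag{4}$$
Assumption 1 ensures that such a constant exists.

**Remark 1.** Closed-loop maps are affine in $Q$, so weighted $H^\infty$ costs have the form
$$g_i(\omega,x)=\|G_i(\omega)+U_i(\omega)\,x\,V_i(\omega)\|. \tag{5}$$
Assumption 1 holds if the three factors are bounded and Lipschitz and if $U_i$ and $V_i^*$ are uniformly left invertible. This is the usual regular problem, and it permits unstable poles, nonminimum-phase zeros, and delays. A finite harmonic range is described by letting $g_1=g_0$ at high frequencies. If $g_i(-\omega,\bar x)=g_i(\omega,x)$ and $E=-E$, averaging $Q(s)$ with $\overline{Q(\bar s)}$ gives a real filter of no greater cost.

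## 3. Waterbed Law for Quasiperiodic Disturbances

### 3.1 Main Results

Two lemmas prepare the theorems. The kernel in the second is that of Bohman (1960).

**Lemma 1.** The cost $g_\theta(\omega,x)$ is convex in $x$ and continuous in $(\theta,\omega,x)\in(0,1)\times\mathbb R\times\mathbb X$. It satisfies $c_1\|x\|-c_2\le g_\theta\le\max(g_0,g_1)$. At a frequency where $g_0=g_1$, it equals $g_0$.

*Proof.* See Appendix A.

**Lemma 2.** For $W>0$, let $k(t):=\sqrt{2/W}\cos(\pi t/W)$ for $|t|\le W/2$ and $k(t):=0$ otherwise. Let $K_W:=|\hat k|^2/2\pi$. The inverse Fourier transform of $K_W$ is supported in $[-W,W]$, and
$$\int K_W(\nu)\,d\nu=1,\qquad\int|\nu|K_W(\nu)\,d\nu\le\frac\pi W. \tag{6}$$
Moreover, for every real $\nu$,
$$\omega_0\sum_nK_L(\nu+n\omega_0)=1,\qquad\omega_0\sum_n|\nu+n\omega_0|K_L(\nu+n\omega_0)\le\frac\pi L. \tag{7}$$

*Proof.* See Appendix B.

**Theorem 1.** Suppose Assumption 1 and (4), and fix $\theta\in(0,1)$.

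(a) For every $L>\tau$,
$$-\frac{\pi\Lambda}{L}\ \le\ \gamma(E_L)-\gamma^\star\ \le\ \frac{\pi\Lambda}{L-\tau}. \tag{8}$$
No smaller universal constant can replace $\pi$ on the left.

(b) For each $\gamma\in(\gamma^\star,\bar\gamma)$ and $W>0$, there is a filter
$$Q(s)=Q_{\rm b}(s)+\sum_{n=1}^N\Psi_n(s)\,h_n(e^{-Ls}) \tag{9}$$
that lies in $\mathcal Q$ and satisfies $J_{E_L}(Q)\le\gamma+\pi\Lambda/W$ for every $L\ge W+\tau$. Here $Q_{\rm b}\in\mathcal Q$, the $\Psi_n$ are scalar zero-phase filters with impulse responses supported in $[-W,W]$, and $h_n\in H^\infty(\mathbb D)$ with $h_n(0)=0$. None of these depends on $L$. If $g_1\ge g_0$, the $h_n$ can be chosen to be polynomials.

(c) The bounds (8) and statement (b) also hold in discrete time with sampling time $T_{\rm s}$. In that case, the costs are $2\pi/T_{\rm s}$-periodic, $L$ and $\tau$ are multiples of $T_{\rm s}$, and $\mathcal Q$ is restricted to functions of $e^{-T_{\rm s}s}$.

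*Proof.* See Appendix C.

For $\tau=0$, the error in (8) is $\Lambda\omega_0/2$, the variation that (4) allows over half a harmonic spacing. The lower bound applies to every controller structure. The product of a zero-phase filter and a period delay in (9) is the device of Tomizuka et al. (1989) and of the QDOB. Theorem 1 shows that a finite bank of such terms is optimal up to this error.

The next theorem removes the periodicity of the bands.

**Theorem 2.** Suppose Assumption 1 and $g_0=g_1$ for $|\omega|\ge\Omega$. Let $\theta:\mathbb R\to(0,1)$ be Lipschitz, and let measurable sets $E^{(k)}$ satisfy
$$|E^{(k)}\cap I|\to\int_I\theta(\omega)\,d\omega\quad\text{for every bounded interval }I. \tag{10}$$
Then
$$\lim_{k\to\infty}\gamma(E^{(k)})=\inf_{Q\in\mathcal Q}\operatorname*{ess\,sup}_\omega g_{\theta(\omega)}(\omega,Q(j\omega)). \tag{11}$$

*Proof.* See Appendix D.

Thus, sidebands, shifted harmonics, and unequal widths affect the limit only through their local density. For example, consider periods $kL_1,\dots,kL_m$ with fractions $\theta_1,\dots,\theta_m$, where the $L_l$ are rationally independent. By the Kronecker–Weyl theorem, the union of their bands satisfies (10) with $\theta=1-\prod_l(1-\theta_l)$.

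It remains to evaluate $g_\theta$ at a fixed frequency, which is now omitted from the notation. For a Hermitian matrix $\Pi$ of size $p+q$ whose leading $p\times p$ block $\Pi_{11}$ is positive definite, define the matrix ball
$$\mathcal B(\Pi):=\Big\{x\in\mathbb X\ \Big|\ \begin{bmatrix}x\\I\end{bmatrix}^*\Pi\begin{bmatrix}x\\I\end{bmatrix}<0\Big\}.$$
Every nonempty strict sublevel set of the regular cost (5) is such a ball, as shown in Appendix E.

**Theorem 3.** Suppose $\{g_i<\gamma\}=\mathcal B(\Pi_i)$ for $i=0,1$. If these balls are disjoint, $\{g_\theta<\gamma\}$ is empty. Otherwise, $\Pi_0^{-1}\Pi_1$ exists and has no eigenvalue in $(-\infty,0]$, and
$$\{g_\theta<\gamma\}=\mathcal B(\Pi_\theta),\qquad \Pi_\theta:=\Pi_0\big(\Pi_0^{-1}\Pi_1\big)^{\theta}, \tag{12}$$
with the principal matrix power.

*Proof.* See Appendix E.

Testing a level $\gamma$ in (2) is therefore an ordinary weighted Nehari problem whose data contain no period. For positive definite matrices, the expression in (12) is the weighted geometric mean of Pusz and Woronowicz (1975). Here the matrices are indefinite and the balls can have different centers, as happens when both $S$ and $T$ are weighted.

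**Corollary 1.** Let $S$ be a square matrix that is an invertible affine function of $x$, and let $T=I-S$. Let
$$g_i=\left\|\begin{bmatrix}w_iS\\ \delta T\end{bmatrix}\right\|$$
with scalars $0<w_0\le w_1$ and $\delta\ge0$. For $\gamma>0$, put $D(w):=\gamma^2\delta^2+(\gamma^2-\delta^2)w^2$, and suppose $D(w_1)>0$. Then $g_\theta\le\gamma$ if and only if the same norm with the weight $w_\theta$ is at most $\gamma$, where
$$D(w_\theta)=D(w_0)^{1-\theta}D(w_1)^{\theta}\qquad(\delta\ne\gamma), \tag{13}$$
and $w_\theta^2=(1-\theta)w_0^2+\theta w_1^2$ for $\delta=\gamma$.

*Proof.* Definition 1 commutes with invertible affine changes of variable, so take $x=S$. Then
$$\Pi_i=\begin{bmatrix}w_i^2+\delta^2&-\delta^2\\-\delta^2&\delta^2-\gamma^2\end{bmatrix}\otimes I .$$
The $2\times2$ factor has determinant $-D(w_i)$, and its ball is nonempty exactly when $D(w_i)>0$. The balls are nested, so they intersect.

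For the $2\times2$ factors, $R=\Pi_0^{-1}\Pi_1$ differs from $I$ by a matrix of rank at most one and has determinant $r=D(w_1)/D(w_0)$. Hence $R^\theta=I+\mu(R-I)$, where $\mu=(r^\theta-1)/(r-1)$, or $\mu=\theta$ if $r=1$. It follows that $\Pi_\theta=(1-\mu)\Pi_0+\mu\Pi_1$, which gives $w_\theta$. Taking closures of the nonempty strict sublevel sets finishes the proof. ∎

Scalar costs need not be quadratic to have an explicit interpolation.

**Proposition 1.** Let $\mathbb X=\mathbb C$ and $\mathcal A_i:=\{g_i<\gamma\}$. Suppose $\mathcal A_1\neq\emptyset$ and $\overline{\mathcal A_1}\subset\mathcal A_0$. Let $u$ be the continuous function that equals $1$ on $\overline{\mathcal A_1}$, vanishes on $\partial\mathcal A_0$, and is harmonic between them. Then $\{g_\theta<\gamma\}=\{x\in\mathcal A_0\mid u(x)>\theta\}$.

*Proof.* See Appendix F.

This covers the robust-performance cost $w_i|S|+\delta|T|$ for a multiplicative modeling error, whenever $w_1>w_0>0$ and $\delta<\gamma$.

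### 3.2 Numerical Results

The values below are evaluations of the closed forms.

**A delay plant.** For the plant $e^{-\tau s}$ with $0<\tau<L$, the achievable complementary sensitivity functions are the elements of $\mathcal Q$. Take $x=T$ and frequency-independent costs. Then $\Lambda=0$, and (8) is an equality. Every $Q\in\mathcal Q$ tends to zero as $s\to+\infty$, so Jensen's inequality for the Poisson integral gives $\gamma^\star\ge g_\theta(0)$. The choice $Q=0$ gives the reverse inequality. Hence $\gamma(E_L)=g_\theta(0)$.

Apply Corollary 1 with $w_0=1/M$, $w_1=1/\varepsilon$, $\varepsilon\le M$, and $\delta<1$. Then $\gamma(E_L)\le1$ holds if and only if
$$\Big(\delta^2+\frac{1-\delta^2}{M^2}\Big)^{1-\theta}\Big(\delta^2+\frac{1-\delta^2}{\varepsilon^2}\Big)^{\theta}\le1. \tag{14}$$
For $\delta=0$, this is (1). For $\delta>0$, the achievable band weight $1/\varepsilon$ stays bounded even as $M\to\infty$, as Table 1 shows.

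*Table 1. Largest $20\log_{10}(1/\varepsilon)$ allowed by (14) for $\theta=0.2$.*

| | $\delta=0$ | $\delta=0.25$ | $\delta=0.5$ | $\delta=0.75$ |
|---|---|---|---|---|
| $M=2$ | 24.1 dB | 21.4 dB | 15.6 dB | 10.0 dB |
| $M\to\infty$ | unbounded | 48.4 dB | 25.3 dB | 13.3 dB |

**The QDOB.** For $\delta=0$ and $\gamma=1$, the interpolated specification is $|S|\le\varepsilon^\theta M^{1-\theta}$ at every frequency. Up to the error in (8), harmonic suppression without amplification therefore requires a baseline loop that already achieves $|S|\le\varepsilon^\theta$ across the harmonic range. The delays then multiply its attenuation in decibels by at most $1/\theta$.

Deleting the period delays from the QDOB leaves the open loop $a\omega_{\rm b}/(s+\omega_{\rm b})$, where $a=\tan(\pi\theta/2)$ and $\omega_{\rm b}$ is the observer's cutoff frequency. The classical Bode integral of this loop is $-\pi a\omega_{\rm b}/2$. This is exactly the value that Muramatsu (2026) obtained for the full observer.

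With ideal low-pass filters, the sensitivity of the QDOB in the harmonic range is
$$\frac{1-\zeta}{(1+a)-(1-a)\zeta},\qquad\zeta=e^{-Ls}.$$
This is a competitor in the disk form of (2), with center value $1/(1+a)$ and $M=1$. It guarantees 3 dB of attenuation on the bands. The best competitor with the same center value and $M=1$ is $\varepsilon^{\varphi_\theta(\zeta)}$ with $\varepsilon=(1+a)^{-1/\theta}$. It guarantees 12.2 dB for $\theta=0.2$ and 12.0 dB for $\theta=0.5$. This comparison puts no weight on $T$; Corollary 1 gives the law when there is one.

## 4. Conclusion

For convex, coercive, Lipschitz specifications, this paper identified the performance limit of quasiperiodic disturbance compensation with a complex interpolation of the specifications on the bands and the gaps. Up to the error in (8), period delays with zero-phase filters reach this limit, and no linear time-invariant controller exceeds it. For $H^\infty$ design, the limit is found from one problem without harmonics by using (12).

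The error in (8) need not be small when the plant has resonances narrower than the harmonic spacing. Theorem 2 gives no convergence rate, and the number of terms in (9) has not been minimized. Nonconvex specifications and intersample behavior remain open.

## Appendix A. Proof of Lemma 1

Convexity follows from that of $C_\omega$. Constant functions give the upper bound. The lower bound follows from $C_\omega(f)\ge c_1\|f\|_\infty-c_2$. If $g_0=g_1$, Jensen's inequality for harmonic measure gives $g_0(\omega,f(\theta))\le C_\omega(f)$.

For bounded $x$, these bounds show that nearly optimal functions $f$ in (2) are uniformly bounded. The function $f-f(\theta')+x'$ is admissible for $(\theta',x')$. It differs from $f$ by a constant of norm at most $\|x-x'\|+\|f(\theta)-f(\theta')\|$. Cauchy's estimate and Assumption 1 then give
$$g_{\theta'}(\omega',x')\le g_\theta(\omega,x)+c\,(|\theta-\theta'|+|\omega-\omega'|+\|x-x'\|),$$
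with $c$ locally uniform. Exchanging the two points proves continuity. ∎

## Appendix B. Proof of Lemma 2

The inverse transform of $|\hat k|^2$ is $k*k$, which is supported in $[-W,W]$. We have $\|k\|_2=1$ and $\|k'\|_2=\pi/W$. Since $k(\pm W/2)=0$, the transform of $k'$ is $j\nu\hat k$. Plancherel's theorem shows that $K_W$ has mass $1$ and second moment $\pi^2/W^2$.

For $W=L$, apply Parseval's identity for Fourier series to $k(t)e^{-j\nu t}$ and $k'(t)e^{-j\nu t}$ on $[-L/2,L/2]$. The weights $\omega_0K_L(\nu+n\omega_0)$ then have mass $1$ and second moment $\pi^2/L^2$. The Cauchy–Schwarz inequality gives (6) and (7). ∎

## Appendix C. Proof of Theorem 1

For $Q\in\mathcal Q$, the function $(K_W*Q)(s):=\int K_W(\nu)Q(s-j\nu)\,d\nu$ also lies in $\mathcal Q$.

*Lower bound.* We may assume $\gamma(E_L)<\gamma^\star$. Take any $Q\in\mathcal Q$ with $\gamma:=J_{E_L}(Q)\le\bar\gamma$. Fix $\omega$ and define a bounded function on the unit circle by
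$$f(e^{-jL\nu}):=\omega_0\sum_nK_L(\omega-\nu-n\omega_0)\,Q\big(j(\nu+n\omega_0)\big). \tag{15}$$
Its Fourier coefficient of index $m$ is
$$\int_{\mathbb R}K_L(\omega-\nu)\,Q(j\nu)\,e^{jmL\nu}\,d\nu .$$
For $m\le-1$, the support property in Lemma 2 shows that the integrand is the boundary function of an element of $H^1$ of the right-half plane. Its integral is therefore zero. Hence $f\in H^\infty(\mathbb D)$ and $f(0)=(K_L*Q)(j\omega)$.

By (7), the sum (15) is a convex combination. All of its frequencies $\nu+n\omega_0$ have the same index $i=\chi_{E_L}(\nu)$. Convexity, (4), and (7) give
$$g_i\big(\omega,f(e^{-jL\nu})\big)\le\gamma+\pi\Lambda/L$$
for almost every $\nu$. Thus $g_\theta(\omega,(K_L*Q)(j\omega))\le\gamma+\pi\Lambda/L$ for every $\omega$. Taking the infimum over $Q$ proves the left inequality of (8).

*Upper bound and (b).* Choose $\gamma'\in(\gamma^\star,\gamma)$ and $Q_0\in\mathcal Q$ such that $g_\theta(\nu,Q_0(j\nu))<\gamma'$ on a set of full measure. Let $\mathcal K$ be the closed ball of radius $1+(\gamma+c_2)/c_1$ in $\mathbb X$. By the Arzelà–Ascoli theorem, the triples
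$$\big(g_0(\nu,\cdot)|_{\mathcal K},\ g_1(\nu,\cdot)|_{\mathcal K},\ Q_0(j\nu)\big)$$
form a totally bounded set in the supremum norm. Given $\eta\in(0,1)$, split the set of full measure into finitely many nonempty measurable sets $A_n$ on which the triple varies by less than $\eta$.

Choose $\nu_n\in A_n$ and $h_n\in H^\infty(\mathbb D)$ with $h_n(0)=0$ and $C_{\nu_n}(Q_0(j\nu_n)+h_n)<\gamma'$. For $\nu\in A_n$, the values of $Q_0(j\nu)+h_n$ lie in $\mathcal K$. If $\eta$ is small enough, Assumption 1 gives
$$g_{\chi_{I_\theta}(\zeta)}\big(\nu,Q_0(j\nu)+h_n(\zeta)\big)\le\gamma\quad\text{for all }\nu\in A_n, \tag{16}$$
outside one null set of points $\zeta$ on the circle.

Set $Q_{\rm b}:=K_W*Q_0$ and $\Psi_n(j\omega):=(K_W*\chi_{A_n})(\omega)\in[0,1]$. Lemma 2 gives $e^{-Ws}\Psi_n\in H^\infty$, and $h_n(0)=0$ gives $h_n(e^{-Ls})\in e^{-Ls}H^\infty$. Hence (9) lies in $\mathcal Q$ whenever $L-W\ge\tau$. Its boundary values are
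$$Q(j\omega)=\sum_n\int_{A_n}K_W(\omega-\nu)\big[Q_0(j\nu)+h_n(e^{-jL\omega})\big]\,d\nu .$$
Convexity, (16), (4), and (6) yield $J_{E_L}(Q)\le\gamma+\pi\Lambda/W$. Taking $W=L-\tau$ and letting $\gamma\downarrow\gamma^\star$ proves the right inequality of (8).

Suppose $g_1\ge g_0$. By Lemma 1, $g_{\theta'}(\nu_n,Q_0(j\nu_n))<\gamma'$ for some $\theta'>\theta$. Take a competitor for the arc $I_{\theta'}$ with cost $\gamma''<\gamma'$. Its Fejér means are polynomials with the same value at zero. By convexity, they satisfy $g_0\le\gamma''$ on the whole circle and $g_1\le\gamma''+o(1)$ uniformly on the smaller arc $I_\theta$. A mean of sufficiently high order supplies a polynomial $h_n$.

*Discrete time.* Convolution preserves periodicity in frequency. The triples above are periodic, so the $A_n$ can be chosen periodic. Also, $h_n(e^{-Ls})$ is a function of $e^{-T_{\rm s}s}$. Both constructions therefore stay within the discrete-time class, which proves (c).

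*Sharpness.* Let $\mathbb X=\mathbb C$, $0<\Lambda\le L/\pi$, and
$$g_0=|x|,\qquad g_1=\max\big\{|x|,\ 1-\Lambda\big||\omega|-\omega_0/2\big|\big\}.$$
The filter $Q=0$ is optimal in both problems. It gives $\gamma^\star=1$ and $\gamma(E_L)=1-(1-\theta)\pi\Lambda/L$. Letting $\theta\to0$ proves the claim. ∎

## Appendix D. Proof of Theorem 2

Replacing $g_i(\omega,x)$ by $g_i(\omega,e^{-j\tau\omega}x)$ reduces the proof to $\tau=0$. By density of step functions, (10) gives weak-* convergence of $\chi_{E^{(k)}}$ to $\theta$ in $L^\infty$.

*Lower bound.* This step adapts the inner-function argument of Coifman et al. (1982). The argument is specific to two costs; see Qiu (2013).

Let $\gamma:=\liminf\gamma(E^{(k)})$. Along a subsequence, choose $Q_k$ with costs $\gamma_k\to\gamma$. These filters are uniformly bounded, so we may assume that $Q_k\to Q\in H^\infty$ locally uniformly. Fix $\omega$ at which $Q$ has a nontangential limit $x$, and put $t:=\theta(\omega)$.

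Let $m_k$ be harmonic measure at $s_k=\sigma_k+j\omega$. If $\sigma_k\downarrow0$ slowly enough, then $Q_k(s_k)\to x$ and $m_k(E^{(k)})\to t$. Modify $E^{(k)}$ on a set of $m_k$-measure $o(1)$ so that its indicator $\chi_k$ has mean exactly $t$. Then
$$e_k:=\int\big(g_{\chi_k(\nu)}(\omega,Q_k(j\nu))-\gamma\big)_+\,dm_k(\nu)\to0 .$$
Indeed, the integrand is uniformly bounded, it is at most $|\gamma_k-\gamma|+c|\nu-\omega|$ off the modified set, and $m_k$ concentrates at $\omega$.

Let $z_k$ be the analytic function whose real part is the Poisson integral of $\chi_k$ and for which $z_k(s_k)=t$. Then $\zeta_k:=\varphi_t^{-1}\circ z_k$ is inner, $\zeta_k(s_k)=0$, and $\chi_{I_t}\circ\zeta_k=\chi_k$ almost everywhere. Since $\int\zeta_k^n\,dm_k=0$ for $n\ge1$, the map $\zeta_k$ carries $m_k$ to normalized Lebesgue measure $m$ on the circle.

Define $f_k$ by the conditional expectation $f_k\circ\zeta_k=\mathbb E_{m_k}[Q_k\mid\zeta_k]$. For $n\ge0$,
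$$\int f_k\,\zeta^n\,dm=\int Q_k\,\zeta_k^n\,dm_k=Q_k(s_k)\,\zeta_k(s_k)^n .$$
Thus $f_k\in H^\infty(\mathbb D)$ and $f_k(0)=Q_k(s_k)$. The conditional Jensen inequality gives
$$\int\big(g_{\chi_{I_t}}(\omega,f_k)-\gamma\big)_+\,dm\le e_k .$$
The left side is a convex, $L^2$-continuous functional on bounded subsets of $L^\infty$, so it is weakly lower semicontinuous there. Any weak limit point $f$ therefore satisfies $f\in H^\infty(\mathbb D)$, $f(0)=x$, and $C_\omega(f)\le\gamma$. Hence $g_{\theta(\omega)}(\omega,Q(j\omega))\le\gamma$ almost everywhere.

*Upper bound.* Let $\gamma$ exceed the right side of (11), and choose $Q_0$ with interpolated cost less than $\gamma$. By Lemma 1 and the equality $g_0=g_1$ at high frequencies, $g_{\theta(\omega)}(\omega,x)$ is bounded and uniformly continuous for bounded $x$. Jensen's inequality lets us replace $Q_0(s)$ by $Q_0(s+\sigma)$ for a small $\sigma>0$. We may thus assume that $Q_0$ is continuous on the axis, with cost less than $\gamma$ at every frequency.

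With $I:=(-\Omega-1,\Omega+1)$, now define
$$z_k(s):=\frac1\pi\int_{E^{(k)}\cap I}\frac{d\nu}{s-j\nu},\qquad z(s):=\frac1\pi\int_I\frac{\theta(\nu)\,d\nu}{s-j\nu}.$$
For large $k$, these functions map the right-half plane into $\mathbb S$, and $z_k\to z$ locally uniformly. The boundary real part of $z_k$ equals $\chi_{E^{(k)}}$ almost everywhere on $I$. Since $\theta$ is Lipschitz, $z$ extends continuously to $jI$, with $\operatorname{Re}z(j\omega)=\theta(\omega)$.

Fix $\eta\in(0,1)$. Vertical translation preserves $C_\omega$. Hence, for each $\omega'\in[-\Omega,\Omega]$, there is $h\in H^\infty(\mathbb S)$ with $h(z(j\omega'))=0$ and $C_{\omega'}(Q_0(j\omega')+h)<\gamma$. By continuity and compactness, there are finitely many such functions $h_n$ and open sets $O_n\subset I$ covering $[-\Omega,\Omega]$ with
$$C_\omega(Q_0(j\omega)+h_n)<\gamma,\qquad\|h_n(z(j\omega))\|<\eta\qquad(\omega\in O_n). \tag{17}$$
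Take continuous $\psi_n\ge0$ with compact support in $O_n$, such that $\sum\psi_n\le1$ with equality on $[-\Omega,\Omega]$. On the axis, set
$$\tilde Q_k:=Q_0+\sum_n\psi_n\,(h_n\circ z_k).$$
For $\omega\in O_n$ and $v\in\mathbb S$, Jensen's inequality gives $g_i(\omega,Q_0(j\omega)+h_n(v))\le\gamma+c|\operatorname{Re}v-i|$. Put $v=z_k(\sigma+j\omega)$, let $\sigma\downarrow0$, and use convexity. This gives $J_{E^{(k)}}(\tilde Q_k)\le\gamma$.

It remains to restore analyticity. The functions $u_{n,k}:=h_n\circ z_k-h_n\circ z$ are bounded in $H^\infty$ and tend to zero locally uniformly. Approximate $\psi_n$ uniformly on the axis by a proper rational function $r$ without imaginary poles. Subtracting from $ru_{n,k}$ its principal parts at the right-half-plane poles gives an element of $H^\infty$. Those principal parts tend to zero uniformly on the axis. Hence $\operatorname{dist}(\psi_nu_{n,k},H^\infty)\to0$.

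Together with (17), this gives $Q_k\in H^\infty$ with $\|Q_k-\tilde Q_k\|_\infty\le2\eta$ for large $k$. Since $\|\tilde Q_k\|_\infty\le(\gamma+c_2)/c_1$, we obtain $\gamma(E^{(k)})\le\gamma+c'\eta$ with $c'$ independent of $\eta$. Letting $\eta\downarrow0$ and decreasing $\gamma$ proves (11). ∎

## Appendix E. Proof of Theorem 3

*Sublevel sets of (5).* Omit the index $i$. After right multiplication by a unitary matrix, $V=[V'\ \ 0]$ with $V'$ invertible, and $G=[G'\ \ G'']$. The inequality $\|G+UxV\|<\gamma$ holds exactly when $Z:=\gamma^2I-G''G''^*>0$ and $x\in\mathcal B(\Pi)$, where
$$\Pi=[U\ \ G'V'^{-1}]^*Z^{-1}[U\ \ G'V'^{-1}]-\operatorname{diag}\big(0,(V'V'^*)^{-1}\big).$$

*Disjoint balls.* Suppose $C(f)=\gamma'<\gamma$. The averages $(2Y)^{-1}\int_{-Y}^Yf(i+jy)\,dy$ lie in the compact convex sets $\{g_i\le\gamma'\}$. By Cauchy's theorem, the two averages differ by at most $\|f\|_\infty/Y$. Hence these sets intersect, which proves the first assertion.

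*The matrices $\Pi_t$.* Let $x_*$ lie in both balls. The matrices $\Pi_0$ and $\Pi_1+u\Pi_0$, $u\ge0$, are positive on $\mathbb C^p\oplus0$ and negative on the range of $\begin{bmatrix}x_*\\I\end{bmatrix}$. They are therefore invertible with inertia $(p,q)$. Thus $R:=\Pi_0^{-1}\Pi_1$ has no eigenvalue in $(-\infty,0]$.

Put $\Pi_t:=\Pi_0R^t$. The identity $R^*\Pi_0=\Pi_0R$ implies
$$(R^w)^*\Pi_0=\Pi_0R^{\bar w}\qquad(w\in\mathbb C). \tag{18}$$
Hence $\Pi_t$ is Hermitian for real $t$, and $P(z):=R^{(\theta-z)/2}$ satisfies
$$P(z)^*\,\Pi_{\operatorname{Re}z}\,P(z)=\Pi_\theta . \tag{19}$$
Matrix powers are the classical means of factoring such a jump; see Clancey and Gohberg (1981).

We next show that $(\Pi_t)_{11}>0$ for $0<t<1$. The integral formula for the principal power gives
$$\Pi_t=\frac{\sin\pi t}{\pi}\int_0^\infty u^{t-1}N_u^{-1}\,du,\qquad N_u:=\Pi_0^{-1}+u\Pi_1^{-1}. \tag{20}$$
For a Hermitian $\Pi$ of inertia $(p,q)$, Schur complements show that $\Pi_{11}>0$ is equivalent to $(\Pi^{-1})_{22}<0$. Therefore $(N_u)_{22}<0$. The matrix $N_u=(I+uR^{-1})\Pi_0^{-1}$ is invertible for all $u\ge0$, so it has inertia $(p,q)$ by continuity. Thus $(N_u^{-1})_{11}>0$, and (20) proves the claim. In particular, the balls $\mathcal B(\Pi_t)$, $0\le t\le1$, are uniformly bounded.

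*The inclusion $\{g_\theta<\gamma\}\subset\mathcal B(\Pi_\theta)$.* Suppose $f(\theta)=x$ and $C(f)<\gamma$. For a nonzero $v\in\mathbb C^q$, set
$$\xi_0:=\begin{bmatrix}xv\\v\end{bmatrix},\qquad\kappa:=\xi_0^*\Pi_\theta\xi_0,\qquad\xi(z):=P(z)\xi_0,\qquad\eta(z):=\begin{bmatrix}f(z)\\I\end{bmatrix}\xi_2(z),$$
where $\xi_2$ is the lower block of $\xi$. This block is entire and $\xi_2(\theta)=v$, so it is nonzero almost everywhere on $\partial\mathbb S$.

On the line $\operatorname{Re}z=i$, we have $\xi^*\Pi_i\xi=\kappa$ by (19), and $\eta^*\Pi_i\eta<0$ almost everywhere. Also $(\eta-\xi)^*\Pi_i(\eta-\xi)\ge0$, because the lower block of $\eta-\xi$ vanishes. Therefore
$$2\operatorname{Re}(\xi^*\Pi_i\eta)<\kappa\quad\text{almost everywhere}.$$
By (18), $\xi^*\Pi_i\eta$ is the boundary value of the analytic function
$$F(z):=\xi_0^*\,\Pi_0R^{(\theta+z)/2}\,\eta(z),\qquad F(\theta)=\kappa .$$
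Choose $\alpha<\pi$ larger than $|\arg\lambda|$ for every eigenvalue $\lambda$ of $R$. Then $|F(z)|\le ce^{\alpha|\operatorname{Im}z|}$. By (3), $F\circ\varphi_\theta$ has singularities of order at most $\alpha/\pi<1$ at two boundary points, so it belongs to $H^1(\mathbb D)$. The mean-value formula gives $2\kappa<\kappa$. Thus $\kappa<0$ for every $v\ne0$, which means $x\in\mathcal B(\Pi_\theta)$.

*The reverse inclusion.* For $x\in\mathcal B(\Pi_\theta)$, write
$$P(z)\begin{bmatrix}x\\I\end{bmatrix}=\begin{bmatrix}a(z)\\b(z)\end{bmatrix}.$$
By (19), $\Pi_{\operatorname{Re}z}$ is negative definite on the range of this matrix. Its leading block is positive definite, so $b(z)$ is invertible on the closed strip. The analytic function $f:=ab^{-1}$ satisfies $f(\theta)=x$ and $f(z)\in\mathcal B(\Pi_{\operatorname{Re}z})$. It is bounded and has $C(f)\le\gamma$.

Hence $g_\theta\le\gamma$ on the open set $\mathcal B(\Pi_\theta)$. Each point of this set is a convex combination of $x_*$, with positive weight, and a point of the set. Since $g_\theta(x_*)<\gamma$, convexity makes the inequality strict. ∎

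## Appendix F. Proof of Proposition 1

The function $u$ is positive and superharmonic on $\mathcal A_0$. If $C(f)<\gamma$, the values of $f$ lie in a compact convex subset of $\mathcal A_0$. The boundary values of $u\circ f$ equal $1$ on $\operatorname{Re}z=1$ and are positive on $\operatorname{Re}z=0$. Hence $u(f(\theta))>\theta$.

Conversely, let $t:=u(x)>\theta$. If $t=1$, the constant function gives $g_\theta(x)\le\gamma$. Suppose $t<1$. The ring $\mathcal A_0\setminus\overline{\mathcal A_1}$ is conformally an annulus, so it has an analytic covering $F$ from $\mathbb S$ with $u(F(z))=\operatorname{Re}z$. After a vertical translation, $F(t)=x$. Define
$$f(z):=F\Big(1-\frac{1-t}{1-\theta}(1-z)\Big).$$
Then $f(\theta)=x$. The values of $f$ lie in $\mathcal A_0$, and its boundary values on $\operatorname{Re}z=1$ lie in $\overline{\mathcal A_1}$. Thus $g_\theta\le\gamma$ on the open set $\{u>\theta\}$. Strictness follows as in Appendix E, using any $x_*\in\mathcal A_1$. ∎
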